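# Unboundedness in Bilevel Optimization: A Proof with One Follower Variable per Clause

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rodrigues, Carvalho, Anjos and Sugishita proved that deciding whether an optimistic linear bilevel problem is unbounded is strongly NP-complete, even without linking constraints. We give a short, self-contained proof of this theorem. Our reduction from 3-SAT has one follower variable per clause and no gadget for enforcing integrality, and its correctness follows by inspecting signs. The resulting instances have no upper-level constraints, zero right-hand sides, and all coefficients in $\{-1,0,1\}$. By adding a penalty term, we also reprove that, for each fixed $k\ge 2$, deciding unboundedness of an optimistic linear $k$-level problem is $\Sigma^p_{k-1}$-hard, again without linking constraints.

**Keywords:** Computational Complexity, Unboundedness, Bilevel Optimization, Multilevel Optimization

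## 1 Introduction

In a bilevel problem, a leader commits to a decision and a follower answers by solving an optimization problem that depends on it. We study the optimistic linear model

$$
\begin{aligned}
\min_{x,y}\quad & c^\top x+d^\top y\\
\text{s.t.}\quad & Ax+By\le a,\\
& y\in\arg\min_{\tilde y}\{f^\top \tilde y : Cx+D\tilde y\le b\},
\end{aligned}
\tag{B}
$$

with rational data. Its feasible set is denoted $\mathcal F_{\mathrm B}$. The rows of $Ax+By\le a$ are the upper-level constraints, and those that involve $y$ are called *linking constraints*. Jeroslow [1] proved that solving (B) is NP-hard, and Hansen, Jaumard and Savard [2] proved strong NP-hardness. Buchheim [3] showed that the threshold version of (B) belongs to NP.

### 1.1 Motivation

Rodrigues et al. [4, Theorem 3] showed that deciding whether (B) is unbounded is strongly NP-complete, even when $B=\mathbf 0$. The hardness part is the delicate one. With linking constraints, a variable can be forced to take one of two values [5], and the reduction is short [4, Appendix A]. Without them, this device is unavailable.

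We know of two proofs for the case $B=\mathbf 0$. In [4], the follower computes two absolute-value expressions for each of the $n$ Boolean variables, and the leader weighs them with coefficients $1$ and $-1/(2n)$. A quantitative estimate then shows that a point of negative objective value can be rounded to a satisfying assignment.

More recently, Sugishita and Carvalho [6] proved that unboundedness of linear $k$-level problems is $\Sigma^p_{k-1}$-complete, even when only the last player has constraints. For hardness, they multiply the right-hand side of Jeroslow's instances by a new leader variable. This step is brief, but it takes as input Jeroslow's theorem that these instances have value $0$ or $1$ according to the truth of a formula. The combinatorial work is therefore done in [1].

### 1.2 Contributions

We show that nothing needs to force the leader's variables towards Boolean values. The follower only has to report, for each clause, how far its largest literal falls short of a common scale $t$. If the formula is satisfiable, the leader can make every shortfall zero. If it is not, some shortfall is at least $t$. The hardness proof consists of these two observations, and its only outside input is the NP-completeness of 3-SAT.

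The complexity classifications below are due to [4, 6], and our contribution lies in the reductions. Several ingredients are borrowed. A scaling variable appears in both [4] and [6], and rounding at the midpoint appears in [4]. Tian and So [7] encode clauses by homogeneous piecewise linear functions, with signs as truth values, to prove hardness of stationarity testing. The penalty on fractional values, which we need only for three or more levels, is a classical device [1]. Our argument for membership in NP is the standard one based on complementary slackness [3, 4, 8], and we include it for completeness.

Section 2 proves the main theorem and its pessimistic counterpart. Section 3 extends the reduction to linear multilevel problems, and Section 4 concludes.

## 2 Complexity of Deciding Unboundedness

### 2.1 Decision Problem

We call (B) *unbounded* if its objective is not bounded below on $\mathcal F_{\mathrm B}$.

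**Unbounded-BLP:**
INSTANCE: Rational data $A,B,C,D,a,b,c,d,f$ of compatible dimensions.
QUESTION: Is (B) unbounded?

In [4], the question is also phrased as the existence of a half-line in $\mathcal F_{\mathrm B}$ along which the objective strictly decreases. The proof of Lemma 1 shows that the two formulations agree.

### 2.2 NP-completeness in the Optimistic Case

#### 2.2.1 Membership in NP

We use three textbook facts about linear programming [9].

1. A feasible point $y$ of $\min\{f^\top y: Dy\le h\}$ is optimal if and only if there is $\lambda\ge\mathbf 0$ with $D^\top\lambda=-f$ that vanishes on all rows not tight at $y$.
2. A linear function is unbounded below on a polyhedron if and only if it strictly decreases along some half-line in that polyhedron.
3. Feasibility and unboundedness of a rational linear program are decidable in polynomial time.

**Lemma 1** *Unbounded-BLP belongs to NP.*

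*Proof* Call a set $I$ of lower-level rows *admissible* if some $\lambda\ge\mathbf 0$ with $D^\top\lambda=-f$ vanishes outside $I$. Let

$$
P_I=\{(x,y): Ax+By\le a,\ \ Cx+Dy\le b,\ \ (Cx+Dy)_i=b_i\ \ \forall i\in I\}.
$$

By fact 1, $\mathcal F_{\mathrm B}$ is the union of the polyhedra $P_I$ over all admissible $I$. This union is finite, so (B) is unbounded if and only if the objective is unbounded below on one of these polyhedra. By fact 2, that polyhedron then contains an improving half-line. The set $I$ is a certificate: by fact 3, both its admissibility and unboundedness over $P_I$ can be checked in polynomial time. □

#### 2.2.2 Strong NP-hardness

We reduce from the following NP-complete problem [10].

**3-SAT:**
INSTANCE: Clauses $S_1,\dots,S_m$ on $n$ Boolean variables, each a non-empty set of at most three literals.
QUESTION: Does some assignment make at least one literal true in every clause?

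We write assignments as vectors $\alpha\in\{-1,1\}^n$, with $1$ meaning true. We view each literal $\ell$ as a linear function on $\mathbb R^n$: set $\ell(x)=x_i$ if $\ell$ is the $i$-th variable, and $\ell(x)=-x_i$ if $\ell$ is its negation. Thus $\ell(\alpha)=1$ if $\ell$ is true under $\alpha$, and $\ell(\alpha)=-1$ otherwise.

**Theorem 2** *Unbounded-BLP is strongly NP-complete, even without linking constraints. More precisely, it is NP-hard on instances with no upper-level constraints, $b=\mathbf 0$, and all coefficients in $\{-1,0,1\}$.*

*Proof* Membership is Lemma 1. Given an instance of 3-SAT, let the leader choose $t\in\mathbb R$ and $x\in\mathbb R^n$, and let the follower choose $y\in\mathbb R^m$, in the problem

$$
\begin{aligned}
\min_{t,x,y}\quad & \sum_{j=1}^m y_j-t\\
\text{s.t.}\quad & y\in\arg\max_{\tilde y}\Big\{\sum_{j=1}^m\tilde y_j:\ 0\le\tilde y_j\le t-\ell(x)\quad\forall j,\ \forall \ell\in S_j\Big\}.
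\end{aligned}
\tag{R}
$$

This is an instance of (B) of the stated form, and it can be built in polynomial time. The follower raises each $y_j$ to its smallest upper bound. Hence $(t,x,y)$ is feasible if and only if

$$
y_j=t-\max_{\ell\in S_j}\ell(x)\ \ge\ 0\qquad\text{for all } j. \tag{1}
$$

We claim that (R) is unbounded if and only if the formula is satisfiable.

*Proof of if.* Let $\alpha$ be a satisfying assignment and let $t\ge0$. Every clause has $\max_{\ell\in S_j}\ell(t\alpha)=t$. By (1), the point $(t,t\alpha,\mathbf 0)$ is feasible. Its objective value is $-t$, so (R) is unbounded.

*Proof of only if.* Suppose that the formula is unsatisfiable, and let $(t,x,y)$ be feasible. Set $\alpha_i=1$ if $x_i\ge0$, and $\alpha_i=-1$ otherwise. This assignment falsifies some clause $S_j$, so $\ell(x)\le0$ for every $\ell\in S_j$. By (1), $y_j\ge t$, and all other entries of $y$ are non-negative. The objective value is therefore non-negative, so (R) is not unbounded. □

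### 2.3 NP-hardness in the Pessimistic Case

In the pessimistic formulation, the follower breaks ties against the leader. The same reduction gives the following result of [4, Corollary 4].

**Corollary 3** *Deciding whether a pessimistic linear bilevel problem is unbounded is strongly NP-hard, even without linking constraints.*

*Proof* Add to (R) the upper-level constraints $-t\le x_i\le t$ for all $i$, which are not linking. The points $(t,t\alpha,\mathbf 0)$ with $t\ge0$ satisfy them, so both directions of the preceding proof remain valid. For every leader decision that meets these constraints, the follower now has exactly one optimal solution, given by (1). Hence the optimistic and pessimistic formulations coincide. □

## 3 Extension to Linear Multilevel Optimization

As in [4], we number the levels from $k$ (top) to $1$ (bottom). Given the decisions above it, level $l$ optimizes a linear function of its own and all lower variables. It does so subject to its own linear constraints and, if $l\ge2$, to the lower variables being optimal for level $l-1$. The problem is *unbounded* if the objective of level $k$ can be improved without limit.

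Fix $k\ge2$. Take clauses $S_1,\dots,S_m$ as in 3-SAT, and partition the variable indices into non-empty blocks $N_k,\dots,N_2$. Write $\alpha^l$ and $x^l$ for the restrictions of $\alpha$ and $x$ to $N_l$. Consider the sentence

$$
\Phi:\qquad Q_k\alpha^k\ \cdots\ \forall\alpha^3\ \exists\alpha^2\ \ [\alpha\text{ satisfies } S_1,\dots,S_m],
$$

where $Q_l=\exists$ for even $l$ and $Q_l=\forall$ for odd $l$. For even $k$, deciding whether $\Phi$ is true is $\Sigma^p_{k-1}$-complete. For odd $k$, deciding whether $\Phi$ is false is $\Sigma^p_{k-1}$-complete [11, 12].

The next theorem contains [4, Theorem 6] and reproves the hardness part of [6, Theorem 1(ii)] without using [1].

**Theorem 4** *For each fixed $k\ge2$, deciding whether an optimistic linear $k$-level problem is unbounded is $\Sigma^p_{k-1}$-hard. This holds even if only level 1 has linear constraints and all data are integers of absolute value at most the number of variables.*

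*Proof* For $2\le l\le k$, level $l$ chooses $x^l$, and level $k$ also chooses $t$. Level 1 chooses $y\in\mathbb R^m$ and $z\in\mathbb R^n$ to maximize $\sum_j y_j+\sum_i z_i$ subject to

$$
y_j\le t-\ell(x)\quad\forall j,\ \forall\ell\in S_j,\qquad\qquad 0\le z_i\le t-x_i,\quad z_i\le t+x_i\quad\forall i.
$$

The other levels share the objective

$$
F=\sum_{j=1}^m y_j-t+m\sum_{l=2}^k(-1)^l\sum_{i\in N_l}z_i,
$$

which even levels minimize and odd levels maximize. Below level $k$, the term $-t$ is a constant. The instance has the stated form and can be built in polynomial time.

Level 1 is feasible exactly when $t\ge0$ and $x\in[-t,t]^n$. Its unique optimal solution is then $y_j=t-\max_{\ell\in S_j}\ell(x)$ and $z_i=t-|x_i|$.

Fix $t\ge0$, and let $V_1(x)$ be the value of $F$ at this solution. For $l=2,\dots,k$, let $V_l(x^k,\dots,x^{l+1})$ be the infimum (for even $l$) or supremum (for odd $l$) of $V_{l-1}$ over $x^l\in[-t,t]^{N_l}$.

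Let $i\in N_l$, and move $x_i$ to a nearest endpoint of $[-t,t]$. It moves by $z_i$, so $\sum_j y_j$ changes by at most $mz_i$ in absolute value, while $z_i$ drops to zero. Hence $V_1$ does not increase if $l$ is even, and does not decrease if $l$ is odd. This holds for all values of the other coordinates, so it is preserved by the infima and suprema over lower blocks and holds for $V_{l-1}$ as well. Consequently, the extremum defining $V_l$ is attained in the finite set $\{-t,t\}^{N_l}$.

It follows by induction on $l$ that, for fixed $t$ and upper blocks with entries in $[-t,t]$, level $l$ has an optimal solution, and every optimal solution has $F=V_l$. Indeed, the feasible solutions of level $l\ge2$ consist of a point $x^l\in[-t,t]^{N_l}$ and an optimal solution of level $l-1$, at which $F=V_{l-1}$.

Finally, let $u(\alpha)$ be the number of clauses falsified by $\alpha$. At $x=t\alpha$ we have $z=\mathbf 0$, and $y_j$ equals $0$ or $2t$ according to whether $S_j$ is satisfied or not. Thus $V_1(t\alpha)=(2u(\alpha)-1)t$, and the best value of level $k$ for the given $t$ is

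$$
V_k=(2\nu-1)\,t,\qquad\text{where}\quad \nu=\operatorname*{opt}_{\alpha^k}\cdots\max_{\alpha^3}\min_{\alpha^2}u(\alpha).
$$

Here minima are taken over even blocks and maxima over odd blocks. The non-negative integer $\nu$ is zero if and only if $\Phi$ is true.

For even $k$, level $k$ minimizes $(2\nu-1)t$ over $t\ge0$, so the problem is unbounded if and only if $\Phi$ is true. For odd $k$, it maximizes this quantity, so the problem is unbounded if and only if $\Phi$ is false. □

## 4 Conclusion

Strong NP-hardness of bilevel unboundedness follows from the single model (R), which has one follower variable per clause and is analysed by a sign argument. The same model covers the pessimistic case. With one penalty term, it also gives $\Sigma^p_{k-1}$-hardness for linear problems with any fixed number $k\ge2$ of levels, without linking constraints. We have not revisited the mixed-integer results or the algorithms of [4], nor the membership in $\Sigma^p_{k-1}$ for $k\ge3$, which is proved in [6].
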